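# On the Depth Needed to Replace Temporal by Static Equivariant Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Ribeiro showed that a recurrent temporal graph network (*time-and-graph*), with $L$ message-passing layers for each of $T$ snapshots, can be simulated by a static network on the aggregated graph (*time-then-graph*). Their static network has $TL$ layers, so it is as sequential as the recurrence it replaces. This work asks how much of that depth can be removed by a static network of higher order $k$, with unlimited width and global aggregation. We show that on temporal graphs with $m$ edges the depth must be at least
$$\Omega\Big(\min\Big\{TL,\ \frac{m}{\log k\,\log\log k}\Big\}\Big)-k,$$
even to match a recurrence that keeps one bit per node. We also show that depth $O(\min\{TL,\,m,\,mL/\log k\})$ suffices. Hence $TL$ is optimal up to a constant already on graphs of near-linear size, and for fixed $L$ the saving from order $k$ is determined up to a factor $\log\log k$. For static graphs, we obtain $n$-node pairs that color refinement separates but that need $\Omega(n/(\log k\log\log k))-k$ rounds of $k$-WL. The best previous bound of this kind was $\Omega(n/k^2)$.

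## 1 Introduction

Many temporal graph neural networks read one snapshot at a time and pass messages between recurrent node states (Seo et al., 2018; Li et al., 2018). Gao and Ribeiro (2022) call these *time-and-graph* representations. They propose *time-then-graph* instead: encode the history of each node and edge, and run one static GNN on the result.

They give two reasons to prefer it. It is more expressive when both frameworks use message passing. It can also be faster, because no graph layer waits for an earlier snapshot. However, the first claim is proved with a static network of depth $TL$ (their Theorem 3.5), while the second needs a shallow one. Can one model have both advantages?

For local message passing the answer is no, since information may have to cross a path of length $TL$. But Gao and Ribeiro also consider $k$-Weisfeiler-Leman ($k$-WL) networks as the static component (their Theorem 3.6), and there this argument fails. A second-order network multiplies matrices, so it crosses such a path in $O(\log TL)$ layers. Moreover, raising the order by a constant factor is known to reduce the depth from linear to logarithmic on Fürer's (2001) hard graphs. One might therefore hope for a graph analogue of the parallel scan. We show that none exists, at any order well below $TL$.

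**Contributions.**

1. We construct unattributed temporal graphs that a fixed one-bit *time-and-graph* model separates, and on which *time-then-graph* of order $k$ needs depth $\Omega(TL)-k$. They have only $O(TL\log k\log\log k)$ edges. The bound is unconditional and holds at every width.
2. We show that for fixed $L$ this size is optimal up to the factor $\log\log k$: on all graphs with $m$ edges, depth $O(mL/\log k)$ suffices.
3. For static graphs, we reduce the dependence on $k$ in the lower bound of Grohe, Lichter and Neuen (2023) from $k^2$ to $\log k\log\log k$, on pairs that 1-WL already separates.

## 2 *Time-and-graph* and *Time-then-$k$WL*

**Background.** Logarithms are in base 2 unless written $\ln$, and $\{\!\{\cdot\}\!\}$ denotes a multiset.

**Definition 2.1 (Temporal graph).** A temporal graph has a node set $V$ and, for $t=1,\dots,T$, a snapshot with edges $E_t\subseteq V\times V$, node attributes $X_{v,t}$ and edge attributes $A_{v,u,t}$. The attribute $A_{v,u,t}$ is null exactly when $(v,u)\notin E_t$. The *number of edges* is $\sum_t|E_t|$. The *histories* of a node and of a pair are $(X_{v,t})_{t\le T}$ and $(A_{v,u,t})_{t\le T}$.

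We write $N_t(v)=\{u:(v,u)\in E_t\}$. Two graphs being compared always have the same number of nodes.

***Time-and-graph.*** A message-passing layer on snapshot $t$ replaces each node state $Z_v$ by
$$\mathrm{UPDATE}\Big(Z_v,\ \sum_{u\in N_t(v)}\mathrm{MSG}(Z_v,Z_u,A_{v,u,t})\Big).$$
Let $\mathrm{GNN}^L$ denote $L$ such layers. Following Gao and Ribeiro, a *time-and-graph* model starts from $H_{v,0}=0$ and computes
$$H_{v,t}=\mathrm{Cell}\Big(\big[\mathrm{GNN}^L_{\rm in}(X_{:,t},A_{:,:,t})\big]_v,\ \big[\mathrm{GNN}^L_{\rm rc}(H_{:,t-1},A_{:,:,t})\big]_v\Big).\tag{1}$$
It *separates* two graphs if their multisets $\{\!\{H_{v,T}:v\in V\}\!\}$ differ.

Our lower bound uses only the following *NAND model*. States are bits. In each layer of $\mathrm{GNN}_{\rm rc}$, a node without neighbors keeps its bit, and any other node takes the NAND of its neighbors' bits. The message $(1,1-Z_u)$ suffices for this. Cell returns its second argument.

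***Time-then-$k$WL.*** Let $k\ge2$ and $\bar v\in V^k$. The color $c_0(\bar v)$ records which entries of $\bar v$ are equal, and the full histories of all its entries and pairs of entries. Then
$$c_{d+1}(\bar v)=\Big(c_d(\bar v),\ \{\!\{\big(c_d(\bar v[1\leftarrow u]),\dots,c_d(\bar v[k\leftarrow u])\big):u\in V\}\!\}\Big),\tag{2}$$
where $\bar v[i\leftarrow u]$ replaces the $i$-th entry by $u$. This is the folklore version of $k$-WL. We say that *depth $D$ separates* two graphs if their multisets $\{\!\{c_D(\bar v):\bar v\in V^k\}\!\}$ differ.

These colors bound every network whose layers are functions of the right side of (2), whatever its width, precision or sequence encoder. This covers:

- message passing with global readouts, and attention over all nodes biased by edge histories;
- the $k$-GNNs of Morris et al. (2019) and the matrix-product networks of Maron et al. (2019);
- stacks that alternate per-snapshot graph layers with per-node sequence models, where only the graph layers count towards $D$.

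It does not cover node identifiers or precomputed spectral features. A layer that pools over $r$ indices at once is not a single layer in this sense.

## 3 Depth of Equivariant Temporal Graph Representations

**Definition 3.1 (Matching depth).** $\mathrm{Depth}_k(T,L,m)$ is the least $D$ with the following property. Whenever an $L$-layer *time-and-graph* model separates two temporal graphs with $T$ snapshots and at most $m$ edges each, so does *time-then-$k$WL* of depth $D$.

The simulation of Gao and Ribeiro gives $\mathrm{Depth}_k(T,L,m)\le TL$. Our main result limits any improvement.

**Theorem 3.2 (Depth lower bound).** *There is an absolute constant $\varepsilon>0$ such that the following holds. Let $k\ge4$ and $D\ge0$ satisfy*
$$D+k<\varepsilon\min\Big\{TL,\ \frac{m}{\log k\,\log\log k}\Big\}.$$
*Then there are two unattributed temporal graphs, with $T$ snapshots and at most $m$ nodes and $m$ edges each, that the $L$-layer NAND model separates and time-then-$k$WL of depth $D$ does not. Every edge occurs in only one snapshot.*

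The proof is in Appendices A.2–A.4. The graphs encode a parity circuit, which the NAND model evaluates. To defeat a shallow network, an adversary must maintain that the circuit has the wrong output while gate values are queried one at a time.

On a chain of gates, binary search exposes the adversary quickly. We therefore connect the gates at each of $\log k$ scales. The main difficulty is that parities cancel, so queries far apart can jointly determine a gate. We handle this by propagating each set of queried gates through the circuit as a signal. The adversary respects the sets whose signal is sparse at every scale around a moving cursor. These sets form a linear space, and the cursor advances by at most one position per query on average.

The logarithmic loss in Theorem 3.2 is necessary.

**Theorem 3.3 (Depth upper bound).** *For $4\le k\le m$,*
$$\mathrm{Depth}_k(T,L,m)=O\Big(\min\Big\{TL,\ m,\ \frac{mL}{\log k}\Big\}\Big).$$
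*At this depth, $c_D(v,\dots,v)$ determines $H_{v,T}$ for every $L$-layer time-and-graph model.*

Appendix A.5 proves this by cutting the unrolled recurrence into pieces of size about $k\log k$ and crossing each piece in $k$ layers.

The two theorems give the following picture.

1. For fixed $k$, we have $\mathrm{Depth}_k+k=\Theta(\min\{TL,m\})$ for all $T,L$ and $m\ge k$.
2. Let $S=TL$. On graphs with $O(S\log S\log\log S)$ edges, order plus depth must be $\Omega(S)$.
3. For fixed $L$, $T\ge m$ and $k\le\sqrt m$, the matching depth lies between $\Omega(m/(\log k\log\log k))$ and $O(m/\log k)$ for large $m$. Keeping $|V|^k$ states in place of $|V|$ thus saves a factor $(\log k)^{1+o(1)}$ in depth.

With one snapshot we obtain a statement about the Weisfeiler-Leman algorithm itself.

**Corollary 3.4 (Static graphs).** *Let $k\ge4$ and $D+k<\varepsilon n/(\log k\log\log k)$. There are two directed graphs with at most $n$ nodes and $n$ edges that color refinement separates and $D$ rounds of $k$-WL do not. There are also such pairs for which every separating sentence of first-order logic with counting has quantifier rank $\Omega(n/(\log n\log\log n))$, however many variables it uses.*

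## 4 Related Work

**Temporal expressivity.** Souza et al. (2022), Wałęga and Rawson (2025), and Sälzer, Wałęga and Lange (2025) compare temporal architectures by the graphs they separate or the formulas they express. We know of no earlier depth lower bound for the simulation of Gao and Ribeiro with a higher-order static component.

**Rounds of Weisfeiler-Leman.** Color refinement can need $(1-o(1))n$ rounds (Krebs and Verbitsky, 2015), and $k$-WL can need far more (Grohe, Lichter, Neuen and Schweitzer, 2023), up to $\Omega_k(n^{k-1})$ (arXiv:2612.37711). Our question is different: how fast is a high order on pairs that a low order already separates? The P-completeness result of Grohe (1999) gives conditional evidence against large savings.

Two unconditional results are closest to ours. Berkholz and Nordström (2016, Lemma 3.2), extending Immerman (1981), give structures separated by 2-WL on which $k$-WL needs about $n^{1/(1+\log k)}$ rounds. Grohe, Lichter and Neuen (2023) improve this to $\Omega(n/k^2)$, for structures separated at some constant order. To our knowledge this was the best bound before Corollary 3.4.

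**Techniques.** Encoding parity equations in graphs is due to Immerman (1981) and Cai, Fürer and Immerman (1992). Our query game is that of Berkholz and Nordström. The use of expansion to keep short parity derivations consistent comes from proof complexity (Ben-Sasson and Wigderson, 2001; Grigoriev, 2001).

The recursive shape of our circuit follows the pebbling graphs of Paul, Tarjan and Celoni (1977). Their lower bound concerns paths and does not account for cancellation. Lemmas A.2–A.4, which do, are the new part of the argument. The halving step in our upper bound is that of Hopcroft, Paul and Valiant (1977) and Dymond and Tompa (1985).

## 5 Conclusion and Future Work

In the worst case, *time-then-$k$WL* cannot be both shallow and as expressive as *time-and-graph*, unless its order is itself proportional to $TL$. The depth of the original simulation is optimal up to a constant on graphs of near-linear size.

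Two gaps remain. For fixed $L$, our bounds differ by a factor $\log\log k$. For growing $L$, we do not know whether the factor $L$ in $mL/\log k$ is needed. The results are asymptotic, and we have not optimized the constants, which are large.

## A Proofs

**Roadmap:** Appendix A.1 recalls the game that characterizes depth. For Theorem 3.2, we build a parity circuit (A.2), show that a false output can be defended for a long time (A.3), and turn the circuit into temporal graphs (A.4). Theorem 3.3 is proved in A.5.

### A.1 The Bijective Game

Spoiler and Duplicator play on temporal graphs $G,G'$ with node sets $V,V'$. A position is a set of at most $k+1$ *pebbled* pairs in $V\times V'$. A round has three parts:

1. Spoiler removes any pairs he likes, leaving at most $k$.
2. Duplicator names a bijection $\pi:V\to V'$.
3. Spoiler chooses $v\in V$ and adds $(v,\pi(v))$.

Spoiler wins as soon as the position fails to preserve equality, node histories or pair histories.

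The following is the only outside result we use. It applies by treating each history that occurs in $G$ or $G'$ as a relation symbol.

**Fact A.1** (Cai, Fürer and Immerman, 1992; Hella, 1996; see Grohe, Lichter and Neuen, 2023, Theorem 2.1 and Corollary 2.2).

1. *If Spoiler wins from $\{(v,w)\}$ within $r$ rounds, then $c_r(v,\dots,v)\ne c_r(w,\dots,w)$.*
2. *If depth $D$ separates $G$ and $G'$, then Spoiler wins from the empty position within $D+k$ rounds.*
3. *If a counting-logic sentence with $k+1$ variables and quantifier rank $r$ separates $G$ and $G'$, then so does depth $r$.*

### A.2 The Circuit

A *circuit* is a directed acyclic graph of *gates*, with an arc $u\to v$ from each gate $u$ to each of its inputs $v\in\mathrm{In}(u)$. The *equation of $u$* is
$$y(u)=\sum_{v\in \mathrm{In}(u)}y(v)\quad\text{over }\mathbb F_2 .$$
An empty sum is $0$, so the only solution of all equations is $y=0$.

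The *signal* of a set $Q$ of gates is the vector $z^Q$ over $\mathbb F_2$ defined in topological order by
$$z^Q_v=\mathbf 1_Q(v)+\sum_{u\to v}z^Q_u.\tag{3}$$
Signals are linear: $z^{Q\triangle Q'}=z^Q+z^{Q'}$. Substituting into (3) shows that
$$\text{the signal of }\{u\}\cup\mathrm{In}(u)\text{ is }\mathbf 1_{\{u\}}.\tag{4}$$
We write $|z|_Y$ for the number of ones of $z$ on a set $Y$.

**Boxes.** Put $\lambda_j=\lceil\log(j+2)\rceil$ and $\theta_j=2^j\lambda_j$. Then $\theta_0=1$ and $2\theta_{j-1}\le\theta_j\le4\theta_{j-1}$.

A *box* of level $j$ has an *entry* $I$ and an *exit* $J$, which are disjoint sets of $400\theta_j$ gates each. A box of level $0$, called a *site*, has no other gates and no arcs.

A box of level $j\ge1$ also contains two disjoint copies of the box of level $j-1$. These are its first and second *children*, with entries $I_1,I_2$ and exits $J_1,J_2$. List the six sets in the order
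$$I,\ I_1,\ J_1,\ I_2,\ J_2,\ J.$$
Call $I_1$, $I_2$ and $J$ the *targets* of the box. For a target $Y$, let $Y^-$ be the union of the sets before it in the list. We add arcs from $Y^-$ to $Y$, at most $1600$ from each gate, as specified by Lemma A.2.

Arcs from outside a box will enter it only at its entry. So the signal of $Q$ on a box $B$ is determined by the signal on its entry and by $Q\cap B$. By induction, a box of level $j$ has $2^j$ sites and at most $800(j+1)\theta_j$ gates, and its paths have at most $3\cdot2^j-2$ gates.

**Lemma A.2 (Mixing).** *The arcs can be chosen so that the following holds. Let $B$ be a box of level $j\ge1$ with entry $I$, let $Y$ be one of its targets, and let $|Q\cap B|\le2^j$. Then*
$$|z^Q|_I<2\theta_j\ \text{ and }\ |z^Q|_Y<2\theta_j\quad\Longrightarrow\quad|z^Q|_{Y^-}<\theta_{j-1}.$$

*Proof.* Suppose the box of level $j-1$ is fixed, and write $\theta=\theta_j$. For each target $Y$ and each $u\in Y^-$, draw $1600$ gates of $Y$ uniformly and independently. Add an arc from $u$ to each gate drawn an odd number of times.

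Fix a target $Y$, the set $Q\cap B$, a signal $\xi$ on $I$, and a vector $\eta$ on $Y$. Condition on the draws for the earlier targets. This determines the signal on $Y^-$. Suppose that signal has at least $\theta_{j-1}$ ones, and put $w=|Y|$, so that $100\theta\le w\le400\theta$.

By (3), the signal on $Y$ is $\mathbf 1_{Q\cap Y}$ plus a sum of $q$ independent uniform unit vectors, where $q\ge1600\theta_{j-1}\ge w$. By Fourier inversion on $\mathbb F_2^w$, it equals $\eta$ with probability at most
$$2^{-w}\sum_{i=0}^w\binom wi\Big|1-\frac{2i}w\Big|^q\le2\cdot2^{-w}\sum_{i\le w/2}\binom wi e^{-2i}\le2\Big(\frac{1+e^{-2}}2\Big)^w\le2\cdot2^{-0.8w}\le 2\cdot 2^{-80\theta}.$$

Now count the choices, using $\sum_{i\le a}\binom Ni\le(eN/a)^a$. There are at most $(200e)^{2\theta}\le2^{20\theta}$ vectors $\xi$ with fewer than $2\theta$ ones, and at most as many such vectors $\eta$. The number of sets $Q\cap B$ is at most
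$$\big(800e\,(j+1)\lambda_j\big)^{2^j}\le2^{(12+2\lambda_j)2^j}\le2^{14\theta}.$$
There are three targets. So the lemma fails at level $j$ with probability at most $6\cdot2^{(54-80)\theta}<1$. ∎

The count of sets $Q\cap B$ is the only reason for the factor $\lambda_j$, and hence for the factor $\log\log k$ in Theorem 3.2.

**The full circuit.** For $h,R\ge1$, the circuit $\mathcal C(h,R)$ is a chain of $R$ boxes of level $h$, the *top boxes*. The exit of each is identified with the entry of the next. We add a balanced binary tree, directed away from its root $\rho$, whose leaves are the entry gates of the first top box.

A gate sends arcs to at most three targets of its own box and two of the parent box. A gate shared by two top boxes sends arcs only to the three targets of the later one. So every gate has at most $\Delta=8000$ inputs.

The circuit has $r=R2^h$ sites, ordered from left to right, with first children before second children. It has $O(rh\lambda_h)$ gates, and its paths have length $O(r)$.

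### A.3 Defending a False Output

The *query game* on $\mathcal C(h,R)$ has as its position a set $P$ of gates and an assignment $y:P\to\mathbb F_2$. Initially $P=\{\rho\}$ and $y(\rho)=1$. Spoiler may delete gates other than $\rho$ from $P$ at any time. He may also *query* a gate, which joins $P$, provided that $|P|\le2^h$ afterwards. If the gate is new to $P$, Duplicator chooses its value. She loses if $y$ violates an equation whose gates all lie in $P$.

Let $f$ be a site. We regard $f$ as one of the boxes containing $f$, and make three definitions.

- The pair $(P,f)$ is *admissible* if $|P|\le2^h$, the site $f$ has no gate in $P$, and every box of level $j$ containing $f$ has at most $2^j$ gates in $P$.
- The site $f$ *watches* the boxes that contain it and the top boxes before it.
- A set $Q$ is *quiet at $f$* if $|z^Q|_I<\theta_j$ for every watched box, where $I$ is the entry of that box and $j$ is its level.

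Let $\mathcal Q(P,f)$ be the family of subsets of $P$ that are quiet at $f$.

**Lemma A.3 (Quiet sets).** *Let $(P,f)$ be admissible.*

1. *$\mathcal Q(P,f)$ is closed under symmetric difference.*
2. *$\mathcal Q(P,f')\subseteq\mathcal Q(P,f)$ for every site $f'$ after $f$.*
3. *$\mathcal Q(P,f)$ contains every set $\{u\}\cup\mathrm{In}(u)$ that lies in $P$. It does not contain $\{\rho\}$.*

*Proof.* By admissibility, Lemma A.2 applies to every $Q\subseteq P$ in every box of positive level that $f$ watches.

(1) Let $z$ be the sum of the signals of two quiet sets. Since $\theta_0=1$, both signals vanish on the entry of $f$, and so does $z$.

Let $B$ be a watched box of level $j\ge1$, with entry $I$. Then $|z|_I<2\theta_j$. Some target $Y$ of $B$ is the entry of another watched box: the child containing $f$, or the next top box if $B$ does not contain $f$. Hence $|z|_Y<2\theta_j$ as well. Since $I\subseteq Y^-$, Lemma A.2 gives $|z|_I<\theta_{j-1}<\theta_j$.

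(2) Let $Q\subseteq P$ be quiet at $f'$. Call a box of level $j$ *sealed* if $z^Q$ has fewer than $\theta_j$ ones on its entry and fewer than $\theta_j$ on its exit.

Let $B$ be the largest box that contains $f$ but not $f'$. We claim that $B$ is sealed.

- If $B$ is a top box, then $f'$ watches both $B$ and the next top box, whose entry is the exit of $B$.
- Otherwise $B$ is the first child of a box $B^+$ whose second child contains $f'$. Then $f'$ watches $B^+$ and its second child. Apply Lemma A.2 to $B^+$ with $Y=I_2$. The set $Y^-$ includes the entry and exit of $B$.

If a sealed box of positive level contains $f$, then Lemma A.2 with $Y=J$ shows that both its children are sealed. So all boxes from $B$ down to $f$ are sealed. Every other box watched by $f$ is also watched by $f'$. Thus $Q$ is quiet at $f$.

(3) By (4), the signal of $\{u\}\cup\mathrm{In}(u)$ has a single one, at $u$. This gate is in $P$, so it is not in $f$, and $\theta_j>1$ for $j\ge1$. The signal of $\{\rho\}$ is one on all $400\theta_h$ entry gates of the first top box, which every site watches. ∎

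**Lemma A.4 (Duplicator's strategy).** *Duplicator can answer $r-1$ queries on $\mathcal C(h,R)$ without losing.*

*Proof.* Call a box of level $j<h$ *spent* once its gates have received at least $2^j$ queries in total. Queries to gates that were later deleted still count. The *cursor* is the first site that lies in no spent box.

The maximal spent boxes are disjoint, and each has received at least as many queries as it has sites. So the cursor exists while fewer than $r$ queries have been made. It never moves left. The root lies in no box and every other gate of $P$ has been queried, so $P$ and the cursor always form an admissible pair.

With $f$ the current cursor, Duplicator maintains
$$\sum_{v\in Q}y(v)=0\quad\text{for all }Q\in\mathcal Q(P,f).\tag{5}$$
By Lemma A.3(3), this holds at the start and implies that she has not lost. Deleting gates preserves it.

Suppose Spoiler queries $g$, after which the cursor is $f'$, equal to or after $f$. Lemma A.3(2), applied to the old pair $(P,f)$, shows that (5) holds for $(P,f')$. If $g\in P$, we are done.

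Otherwise let $P'=P\cup\{g\}$. If no member of $\mathcal Q(P',f')$ contains $g$, she answers $0$. If some member $Q$ does, she chooses $y(g)$ to make the sum over $Q$ zero. Any other member $Q'$ containing $g$ has $Q\triangle Q'\in\mathcal Q(P,f')$, by Lemma A.3(1) for $(P',f')$. Hence the sum over $Q'$ is zero too, and (5) is restored. ∎

### A.4 Depth Lower Bound

*Proof of Theorem 3.2.* Let $h$ be least with $2^h\ge(k+1)(\Delta+1)+1$. Then $2^h=\Theta(k)$ and $h\lambda_h=O(\log k\log\log k)$. We encode $\mathcal C(h,R)$ and choose $R$ at the end.

**First, we construct the temporal graphs.** For a gate $u$ with inputs $v_1,\dots,v_d$, the *gadget* of $u$ has nodes
$$[u,i,\beta]\quad(0\le i\le d),\qquad[u,i,\beta,\gamma]\quad(1\le i\le d),\qquad\beta,\gamma\in\mathbb F_2.$$
The node $[u,i,\beta]$ stands for the claim that the first $i$ inputs sum to $\beta$. We write $u^\beta=[u,d,\beta]$. There are two further nodes, $\bot$ and $o$. The edges are
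$$[u,i,\beta+\gamma]\to[u,i,\beta,\gamma],\qquad[u,i,\beta,\gamma]\to[u,i-1,\beta],$$
$$[u,i,\beta,\gamma]\to v_i^\gamma,\qquad[u,0,0]\to\bot.$$
For $b\in\{0,1\}$, the graph $G_b$ has one more edge, $o\to\rho^b$.

Let $\ell(u)$ be the length of the longest circuit path starting at $u$. We assign *ranks* as follows:

| Node | Rank |
|---|---|
| $\bot$ | $0$ |
| $[u,i,\beta,\gamma]$ | $(2\Delta+2)\ell(u)+2i$ |
| $[u,i,\beta]$ | $(2\Delta+2)\ell(u)+2i+1$ |
| $o$ | $(2\Delta+2)(\ell(\rho)+1)$ |

Ranks decrease along edges and do not depend on $\beta$ or $\gamma$. The edges leaving a node of rank $s$ are placed in snapshot $\lceil s/L\rceil$.

For an absolute constant $C$, the largest rank is at most $Cr$, and each graph has at most $Cr\log k\log\log k$ nodes and at most that many edges. So the construction fits the theorem whenever
$$Cr\le M:=\min\Big\{TL,\ \frac m{\log k\log\log k}\Big\}.\tag{6}$$

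**Second, the NAND model separates the graphs.** Define the *value* of a node to be $1$ if it has an edge to a node of value $0$, and $0$ otherwise. By induction on rank, $[u,i,\beta]$ has value $1$ exactly when $\beta=0$, and $[u,i,\beta,\gamma]$ has value $0$ exactly when $\beta=\gamma=0$. Hence $o$ has value $b$ in $G_b$, and all other values agree in the two graphs.

Number the layers of the unrolled model $1,\dots,TL$. We claim that a node of rank $s$ holds its value from layer $s$ on. A node without outgoing edges keeps its initial $0$. Any other node is updated in layers $s,\dots,L\lceil s/L\rceil$ from neighbors that, by induction, already hold their values. It is not updated afterwards. So the final numbers of ones in $G_0$ and $G_1$ differ.

**Third, Duplicator survives in the bijective game.** She runs the query game on the side. Its set $P$ consists of $\rho$ and of $\{u\}\cup\mathrm{In}(u)$ for every gadget $u$ that holds a pebble. Thus $|P|\le2^h$. When Spoiler removes pebbles, she deletes the gates that are no longer needed.

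Her bijection fixes $\bot$ and $o$. For each gate $u$ separately, she computes the answers $y$ that Lemma A.4 would give if $u,v_1,\dots,v_d$ were queried next. With $\sigma_i=y(v_1)+\dots+y(v_i)$, she maps
$$[u,i,\beta]\mapsto[u,i,\beta+\sigma_i],\qquad[u,i,\beta,\gamma]\mapsto[u,i,\beta+\sigma_{i-1},\gamma+y(v_i)].\tag{7}$$
This permutes each gadget. When Spoiler picks a node, she carries out the queries for its gadget only. Each round therefore costs at most $\Delta+1$ queries, and all pebbled gadget nodes are mapped by (7) for one assignment $y$.

As long as she has not lost the query game, the equation of each pebbled gadget $u$ holds. Then $\sigma_d=y(u)$, so $u^\beta\mapsto u^{\beta+y(u)}$. We check that edges and non-edges between pebbled nodes are preserved.

- For edges inside a gadget, this follows from (7) and $\sigma_i=\sigma_{i-1}+y(v_i)$.
- For edges $[u,i,\beta,\gamma]\to v_i^\gamma$, both ends shift $\gamma$ by $y(v_i)$.
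- For edges into $\bot$, we have $\sigma_0=0$.
- For the edge out of $o$, we have $y(\rho)=1$.

Equality is preserved because (7) is a permutation, and edge times are preserved because ranks are. By Lemma A.4, Duplicator survives $q$ rounds whenever $q(\Delta+1)<r$.

**Finally, we choose $R$.** The hypothesis gives $M>k/\varepsilon$, which is at least $C2^h$ for small $\varepsilon$. Put $R=\lfloor M/(C2^h)\rfloor\ge1$. Then (6) holds and $r\ge M/(2C)$. If also $\varepsilon\le1/(2C(\Delta+1))$, then $(D+k)(\Delta+1)<r$. So Duplicator survives $D+k$ rounds, and by Fact A.1(2), depth $D$ does not separate $G_0$ and $G_1$. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.2 with $T=1$ and $L=m=n$. On one snapshot the NAND model is a message-passing network, so color refinement separates the pair.

For the second statement, take $D=k=\lfloor\varepsilon n/(3\log n\log\log n)\rfloor$ with $n$ large. A sentence of quantifier rank at most $k$ can be rewritten with at most $k$ variables and the same rank. By Fact A.1(3), it does not separate the pair. ∎

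### A.5 Depth Upper Bound

Fix a model (1), graphs $G,G'$ with at most $m$ edges each, and nodes $v_*\in V$ and $w_*\in V'$ with $H_{v_*,T}\ne H_{w_*,T}$. We show that $c_D(v_*,\dots,v_*)\ne c_D(w_*,\dots,w_*)$ at the depth claimed in Theorem 3.3. Colors record whether a tuple is constant, so this also bounds $\mathrm{Depth}_k$.

**The unrolled recurrence.** Let $\chi_0(v)$ consist of the history of $v$ and the degrees $(|N_t(v)|)_{t\le T}$. For $1\le s\le TL$ and $t=\lceil s/L\rceil$, let
$$\chi_s(v)=\big(\chi_{s-1}(v),\ \{\!\{(\chi_{s-1}(u),A_{v,u,t}):u\in N_t(v)\}\!\}\big).$$
By induction, $\chi_s(v)$ determines the states of $v$ in both GNNs after layer $s-(t-1)L$ of snapshot $t$. Hence $\chi_{TL}(v_*)\ne\chi_{TL}(w_*)$.

We define a dependency graph from $G$ alone. Its vertices are the *sources* $(v,0)$ and the *events* $(v,s)$ with $N_{\lceil s/L\rceil}(v)\ne\emptyset$. Let $\mathrm{last}(u,s)$ be the vertex $(u,s')$ with the largest $s'\le s$. The *predecessors* of an event $(v,s)$ are the vertices $\mathrm{last}(u,s-1)$ for $u\in N_{\lceil s/L\rceil}(v)\cup\{v\}$. Joining each event to its predecessors gives at most $2mL$ arcs.

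Consider a position of the bijective game that Spoiler has not yet won, so that each pebbled node has one partner. A vertex $(v,s)$ is *red* if $v$ is pebbled and its partner $w$ has $\chi_s(w)\ne\chi_s(v)$. We need three observations.

1. If a pebbled pair $(u,u')$ differs in $\chi_s$, then $\mathrm{last}(u,s)=(u,s')$ is red. Otherwise the two nodes agree in $\chi_{s'}$, and hence in their degrees. Neither has a neighbor in layers $s'+1,\dots,s$, so they also agree in $\chi_s$.
2. From a red source, Spoiler wins in one round. The two nodes differ in some degree, so no bijection preserves the histories of their outgoing pairs.
3. From a red event $(v,s)$, Spoiler needs at most one round to win or to make a predecessor red. If $v$ and its partner $w$ differ in $\chi_{s-1}$, use observation 1. Otherwise their multisets differ. Either Duplicator's bijection $\pi$ changes the history of some pair $(v,u)$, or some $u\in N_{\lceil s/L\rceil}(v)$ has $\chi_{s-1}(u)\ne\chi_{s-1}(\pi(u))$. Spoiler pebbles this $u$.

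We call the move in observation 3 a *step*. In the position $\{(v_*,w_*)\}$, the vertex $\mathrm{last}(v_*,TL)$ is red.

Order the events by $s$, breaking ties arbitrarily. A *window* is an interval $W$ of this order, and its *load* is the number of arcs with both ends in $W$. Starting from a red event in $W$, Spoiler *crosses* $W$ if he wins, or reaches a red vertex outside $W$ that is a predecessor of an event in $W$.

Let $\varphi(a)=(a+8)/\ln(a+8)$. This function is increasing and concave for $a\ge0$.

**Lemma A.5 (Crossing a window).** *There is a constant $C_1$ such that, given enough pebbles, Spoiler crosses any window of load $a$ in at most $C_1\varphi(a)-1$ rounds without removing a pebble.*

*Proof.* As $a\to\infty$, we have $\varphi(a)=\frac a{\ln a}(1+O(1/a))$ and
$$2\varphi\Big(\frac{a-a/\ln a}2\Big)=\frac a{\ln a}\Big(1-\frac{1-\ln2+o(1)}{\ln a}\Big).$$
So there is $a_0\ge 3$ such that, for all $a\ge a_0$,
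$$2\varphi\Big(\frac{a-a/\ln a}2\Big)\le\varphi(a),\qquad\frac a{\ln a}+1\le4\big(\varphi(a)-\varphi(a/2)\big).\tag{8}$$
Put $C_1=a_0+4$ and use induction on $a$. If $a<a_0$, Spoiler leaves $W$ in at most $a+1$ steps.

Let $a\ge a_0$. Let $p$ be the first event such that the part of $W$ up to and including $p$ has load above $a/2$. Let $W_1$ and $W_2$ be the parts before and after $p$. Their loads satisfy $a_1,a_2\le a/2$. Put $x=a-a_1-a_2$.

*Case $x\ge a/\ln a$.* Spoiler crosses $W_2$, steps from $p$, and crosses $W_1$, skipping each part that does not contain his current red vertex. By concavity and (8), the number of rounds is at most
$$C_1\varphi(a_1)+C_1\varphi(a_2)-1\le2C_1\varphi\Big(\frac{a-x}2\Big)-1\le C_1\varphi(a)-1.$$

*Case $x<a/\ln a$.* At most $x$ events of $W_1$ are predecessors of events in $W_2\cup\{p\}$. Spoiler pebbles their nodes. If some event of $W_1$ is now red, he crosses $W_1$ and is done.

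Otherwise he crosses $W_2$ and steps from $p$, as needed. He wins or reaches a red predecessor of an event in $W_2\cup\{p\}$ that lies outside this set. It cannot lie in $W_1$, because all such predecessors are still pebbled and are not red. Either way he uses at most $x+C_1\varphi(a/2)$ rounds, which is at most $C_1\varphi(a)-1$ by (8). ∎

*Proof of Theorem 3.3.* We prove the three bounds in turn.

**The bound $O(TL)$.** Each step lowers $s$, and Spoiler needs to keep only one pebbled pair between steps. So he wins within $TL+1$ rounds, and Fact A.1(1) applies.

**The bound $O(m)$.** Run color refinement on the disjoint union of the two aggregated graphs. Start from the node histories, and aggregate over outgoing edges labeled by their histories. After the first round, only classes of nodes with outgoing edges can split. There are at most $2m$ such nodes, so the coloring is stable after $2m+1$ rounds. By induction on $s$, the stable color of $v$ determines every $\chi_s(v)$. Each layer of (2) simulates one round of this refinement, so depth $2m+1$ suffices.

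**The bound $O(mL/\log k)$.** For bounded $k$ this follows from the previous bound. So let $k$ be large, and let $K$ be the largest integer with $C_1\varphi(K)\le k$. Then $K=\Omega(k\log k)$.

If $2mL\le K$, all events form one window. Spoiler crosses it in at most $C_1\varphi(2mL)\le k$ rounds, so $k+1$ pebbles suffice. This is $O(mL/\log k)$ rounds because $k\le m$.

Otherwise, cut the events greedily, from the earliest, into maximal windows of load at most $K$. Each window except the last spans more than $K$ arcs together with the next event, and these arcs all have their earlier end in that window. So there are at most $2mL/K+1\le4mL/K$ windows.

Spoiler crosses the window containing his red event, removes all pebbles except the pair at the new red vertex, and repeats. Each crossing takes at most $k$ rounds, uses at most $k+1$ pebbles, and ends in an earlier window or at a source. The total is at most $4kmL/K=O(mL/\log k)$ rounds.

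In both cases, one more round wins from a red source. Fact A.1(1) completes the proof. ∎
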